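\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gu}{\gamma_{\mathrm{upp}}}
\newcommand{\egen}{\varepsilon_{\mathrm{gen}}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\eexc}{\varepsilon_{\mathrm{exc}}}

\title{Bounding the Excess Risk of Stable Sharpness-aware Minimization Through the Law of Cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}

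\begin{document}
\maketitle

\begin{abstract}
Stable SAM (SSAM) is a variant of sharpness-aware minimization (SAM) that rescales the descent gradient to the length of the ascent gradient. Tan, Zhang, Liu, Wang and Hao bounded the expected excess risk of both methods on smooth, strongly convex losses. We give a shorter proof of their theorem, with the same constants and the same range of learning rates. It rests on one consequence of the law of cosines: the ascent step lengthens a vector and turns it only slightly. For the difference of two iterates this gives stability, and for the stochastic gradient it gives convergence. The proof treats SAM and SSAM together, and its convergence part allows the renormalization factor to depend on the sampled example.
\end{abstract}

\section{Introduction}

Supervised learning chooses parameters $\bw\in\mathbb{R}^d$ by approximately minimizing the empirical risk
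\[
F_S(\bw)=\frac1n\sum_{i=1}^n f(\bw,z_i)
\]
of a sample $S=(z_1,\dots,z_n)$ drawn i.i.d.\ from a distribution $\mathfrak D$. How well the result performs on fresh data depends on the optimizer. Sharpness-aware minimization \citep{foret} tries to improve on stochastic gradient descent (SGD) by first moving uphill and then descending along the gradient found there. In its unnormalized form \citep{af}, which we call SAM, the uphill point is $\bw^{asc}=\bw+\rho\nabla f(\bw,z)$.

\citet{tan} introduced SSAM, which multiplies the descent gradient by a factor $\gamma_t$ that restores the length of the original gradient. Their main theorem concerns $\mu$-strongly convex, $L$-smooth, $G$-Lipschitz losses and factors $\gamma_t\le\gu$. For an explicit range of learning rates $\eta$, it bounds the expected excess risk after $T$ steps by a quantity that tends to
\begin{equation}\label{eq:limit}
\frac{2G^2(\mu+L)}{n\mu L(1+\mu\rho)}+\frac{LG^2(\rho^2L+\gu\eta)}{4\mu\rho(\mu+L)}
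\end{equation}
as $T\to\infty$. Their limiting bound for SAM is the case $\gu=1$.

The original proof has three separate technical parts. Stability comes from expanding a squared distance in two gradient differences and completing a square between them. Convergence comes from a comparison with an auxiliary full-batch ascent point. A further lemma on running maxima solves the recursions with varying $\gamma_t$. Our contributions are the following.
\begin{enumerate}
\item We replace the first two parts by a single elementary inequality (Lemma~\ref{lem:cos}), after which the calculations involve only lengths.
\item We eliminate the third part. The fixed point of the stability recursion does not depend on $\gamma_t$, and our convergence recursion has constant coefficients.
\item The shorter argument also closes two gaps in the original convergence proof for SSAM (Remark~\ref{rem:conv}).
\end{enumerate}

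Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:method} describes the algorithms and proves the inequality. Section~\ref{sec:theory} derives stability, convergence and the excess risk bound. The appendices treat two situations that the original argument does not reach.

\section{Related Works}\label{sec:related}

The analyses of SAM closest to ours fall into two groups.

The first studies optimization. \citet{af} proved convergence of unnormalized SAM by showing that its update is well correlated with the true gradient. \citet{khanh} analyzed it as gradient descent with a relative error, and \citet{ol} gave a joint analysis of the normalized and unnormalized methods. We adopt the relative-error viewpoint, comparing the update with a suitable multiple of the stochastic gradient.

The second studies generalization through algorithmic stability \citep{be}. The bounds reproved here are those of \citet{tan}, and the coupling of two runs is due to \citet{hrs}. Later work treats normalized SAM on smooth convex losses \citep{svk} and on shallow networks \citep{sl}, and \citet{fu} study the excess risk of an extragradient variant. These papers concern other algorithms, and we know of no second proof of the theorem of Tan et al.

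Our tool is classical. Lemma~\ref{lem:cos} is a form of the reverse Cauchy--Schwarz inequality of \citet{sm}; see \citet[Section~1]{dragomir} for the version in inner product spaces. Proving contraction by tracking lengths and angles is also the idea behind the scaled relative graphs of \citet{rhy}. What we add is the observation that this one inequality gives both halves of the excess risk bound with the required constants.

\section{Methodology}\label{sec:method}

Fix $\eta,\rho>0$ and a starting point $\bw_0$. At step $t$, both algorithms draw an index $i_t$ uniformly from $\{1,\dots,n\}$, independently of everything else, and compute
\[
\bg_t=\nabla f(\bw_t,z_{i_t}),\qquad
\bh_t=\nabla f(\bw_t+\rho\bg_t,z_{i_t}),\qquad
\bw_{t+1}=\bw_t-\eta\gamma_t\bh_t.
\]
SAM uses $\gamma_t=1$ and SSAM uses $\gamma_t=\|\bg_t\|/\|\bh_t\|$, where all norms are Euclidean. If $\bg_t=0$, the step is zero and SSAM may take any admissible value of $\gamma_t$.

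Let $f=f(\cdot,z)$ be $\mu$-strongly convex and $L$-smooth, and put
\[
m=\frac{L+\mu}{2},\qquad r=\frac{L-\mu}{2}.
\]
If $f$ is twice continuously differentiable, then $\|\nabla^2f-mI\|\le r$, so
\begin{equation}\label{eq:center}
\|\nabla f(\bv)-\nabla f(\bw)-m(\bv-\bw)\|\le r\|\bv-\bw\|.
\end{equation}
This standard inequality extends to general $f$ by mollification, which preserves $\mu$ and $L$. Applying it to $\bv,\bw$ and then to $\bw^{asc},\bw$ shows that both of the pairs
\[
(\bu,\bx)=(\bv-\bw,\ \bv^{asc}-\bw^{asc})
\qquad\text{and}\qquad
(\bu,\bx)=(\nabla f(\bw),\ \nabla f(\bw^{asc}))
\]
satisfy
\begin{equation}\label{eq:pair}
\|\bx-(1+\rho m)\bu\|\le\rho r\|\bu\|.
\end{equation}
The first pair governs stability and the second governs convergence. The next lemma lets us compute with either pair as if its vectors were parallel, up to an explicit error.

\begin{lemma}\label{lem:cos}
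If \eqref{eq:pair} holds, then $(1+\rho\mu)\|\bu\|\le\|\bx\|\le(1+\rho L)\|\bu\|$, and for all $\alpha,\theta\ge0$,
\[
\|\alpha\bu-\theta\bx\|^2\le\bigl(\alpha\|\bu\|-\theta\|\bx\|\bigr)^2+\frac{\alpha\theta\rho^2r^2}{1+\rho m}\|\bu\|^2.
\]
\end{lemma}

\begin{proof}
The bounds on $\|\bx\|$ are the triangle inequality. With $C=2(\|\bu\|\|\bx\|-\langle\bu,\bx\rangle)$, the law of cosines reads
\[
\|\alpha\bu-\theta\bx\|^2=\bigl(\alpha\|\bu\|-\theta\|\bx\|\bigr)^2+\alpha\theta C.
\]
Taking $(\alpha,\theta)=(1+\rho m,1)$ and using \eqref{eq:pair} gives $(1+\rho m)C\le\rho^2r^2\|\bu\|^2$.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Notations and Preliminaries}

Let $F_{\mathfrak D}(\bw)=\E_{z\sim\mathfrak D}f(\bw,z)$ and $\Delta_t=\E[F_S(\bw_t)-\min F_S]$. The expected excess risk, generalization error and optimization error are
\[
\eexc=\E F_{\mathfrak D}(\bw_T)-\min F_{\mathfrak D},\qquad
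\egen=\E[F_{\mathfrak D}(\bw_T)-F_S(\bw_T)],\qquad
\eopt=\Delta_T.
\]
Since $\E\min F_S\le\min F_{\mathfrak D}$, we have $\eexc\le\egen+\eopt$.

Call two runs $(\bw_t)$ and $(\bv_t)$ \emph{coupled} if they share the starting point and the indices, and their samples differ in at most one example. An algorithm is \emph{$\varepsilon$-uniformly stable} if $\E|f(\bw_T,z)-f(\bv_T,z)|\le\varepsilon$ for all coupled runs and all $z$, the expectation being over the indices. Such an algorithm has $\egen\le\varepsilon$ \citep[Theorem~2.2]{hrs}.

We use the hypotheses of \citet[Section~4]{tan}, in the following form.

\begin{assumption}\label{as:loss}
For every $z$, the loss $f(\cdot,z)$ is $\mu$-strongly convex and $L$-smooth. Its gradient has norm at most $G$ at $\bw$ and at $\bw+\rho\nabla f(\bw,z)$, for every point $\bw$ that the algorithm can reach.
\end{assumption}

A strongly convex function cannot be Lipschitz on all of $\mathbb{R}^d$, so we impose the gradient bound only where it is used.

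\begin{assumption}\label{as:step}
The factors satisfy $0<\gamma_t\le\gu$, where $\gu<1$ for SSAM and $\gu=1$ for SAM, and
\[
\gu\eta\le\frac{2}{\mu+L}-\frac{\mu+L}{2\mu L\bigl(\mu/(\rho L^2)+1\bigr)}.
\]
\end{assumption}

Because $m^2-\mu L=r^2$, the right-hand side equals $(\mu^2-\rho Lr^2)/\bigl(m\mu(\mu+\rho L^2)\bigr)$. The condition on $\eta$ therefore says that
\begin{equation}\label{eq:step}
\tau m\Bigl(1+\frac{\rho L^2}{\mu}\Bigr)+\frac{\rho Lr^2}{\mu^2}\le1
\qquad\text{for all }0<\tau\le\gu\eta.
\end{equation}

\begin{assumption}\label{as:common}
Coupled runs use the same factors $\gamma_t$.
\end{assumption}

For SAM this is automatic. For SSAM it is a real restriction, which Tan et al.\ impose in the two stability lemmas of their Section~4.3.1 by writing the same $\gamma_t$ in both update rules. It makes the factors deterministic: any sample can be turned, one example at a time, into a fixed constant sample $(z,\dots,z)$, on which the indices have no effect. Appendix~\ref{app:free} gives a bound without this assumption.

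Finally, we abbreviate
\[
c=\frac{(1+\mu\rho)\mu L}{\mu+L},\qquad
K=\frac{LG^2(\rho^2L+\gu\eta)}{4\mu\rho(\mu+L)},
\]
so that \eqref{eq:limit} is $2G^2/(nc)+K$.

\subsection{Expected Excess Risk Analysis of SAM and SSAM}

\subsubsection{Stability}

We first apply Lemma~\ref{lem:cos} to the difference of two iterates.

\begin{lemma}\label{lem:contract}
Under Assumptions~\ref{as:loss} and~\ref{as:step}, for every $z$ and $0<\tau\le\gu\eta$, the map $U_z(\bw)=\bw-\tau\nabla f(\bw+\rho\nabla f(\bw,z),z)$ is $(1-\tau c)$-Lipschitz. In particular, $\tau c\le1$.
\end{lemma}

\begin{proof}
For $\bv\ne\bw$, let $\bu$ and $\bx$ be $\bv-\bw$ and $\bv^{asc}-\bw^{asc}$ divided by $\|\bv-\bw\|$, and put $b=1-\tau m\|\bx\|$. Since $\|\bx\|\le1+\rho L$, condition \eqref{eq:step} gives $b\ge\rho Lr^2/\mu^2\ge0$. By Lemma~\ref{lem:cos},
\[
\|\bu-\tau m\bx\|^2\le b^2+\tau\rho r^2\le b^2+\frac{\tau\mu^2}{L}\,b\le\Bigl(b+\frac{\tau\mu^2}{2L}\Bigr)^2.
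\]
Applying \eqref{eq:center} to the two ascent points, we obtain
\[
\frac{\|U_z(\bv)-U_z(\bw)\|}{\|\bv-\bw\|}
\le\|\bu-\tau m\bx\|+\tau r\|\bx\|
\le1-\tau\mu\Bigl(\|\bx\|-\frac{\mu}{2L}\Bigr)\le1-\tau c,
\]
where the last step uses $\|\bx\|\ge1+\rho\mu$ and $\mu/(2L)\le(1+\rho\mu)\mu/(\mu+L)$.
\end{proof}

\begin{theorem}\label{thm:stab}
Under Assumptions~\ref{as:loss}--\ref{as:common}, SAM and SSAM are $\varepsilon$-uniformly stable with
\[
\varepsilon=\frac{2G^2}{nc}\bigl[1-(1-\gu\eta c)^T\bigr].
\]
\end{theorem}

\begin{proof}
For coupled runs, let $\delta_t=\E\|\bv_t-\bw_t\|$, and use Lemma~\ref{lem:contract} with the deterministic step $\tau=\gamma_t\eta$. With probability at most $1/n$ the runs draw different examples $z,z'$, which adds at most $\|U_z(\bw_t)-U_{z'}(\bw_t)\|\le2\gamma_t\eta G$ to their distance. Hence $\delta_{t+1}\le(1-\gamma_t\eta c)\delta_t+2\gamma_t\eta G/n$. In terms of the fixed point $D=2G/(nc)$, this reads
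\[
D-\delta_{t+1}\ge(1-\gamma_t\eta c)(D-\delta_t).
\]
Since $\delta_0=0$ and $1-\gamma_t\eta c\ge1-\gu\eta c\ge0$, we get $D-\delta_T\ge(1-\gu\eta c)^TD$. Convexity and the gradient bound give $|f(\bw_T,z)-f(\bv_T,z)|\le G\|\bw_T-\bv_T\|$, and the claim follows.
\end{proof}

\subsubsection{Convergence}

We now apply Lemma~\ref{lem:cos} to the pair $(\bg_t,\bh_t)$. Assumption~\ref{as:common} is not needed here.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{as:loss} and~\ref{as:step}, $\eopt\le q^T\Delta_0+K$, where
\[
q=1-\gu\eta\mu\rho(\mu+L)\ \text{ for SSAM},\qquad
q=\max\{0,\,1-2\eta\mu\rho(\mu+L)\}\ \text{ for SAM}.
\]
\end{theorem}

\begin{proof}
For SSAM put $\alpha=1+\rho L$ and $\gamma=\min\{\gu,1/(1+\rho\mu)\}$. For SAM put $\alpha=1+\rho(\mu+L)$ and $\gamma=1$. In both cases $\alpha-\gamma\ge\rho(L+\gamma\mu)$, and the length bounds of Lemma~\ref{lem:cos} give
\begin{equation}\label{eq:lengths}
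\|\bg_t\|\le\gamma_t\|\bh_t\|\le\gamma G,\qquad
0\le\alpha\|\bg_t\|-\gamma_t\|\bh_t\|\le\rho L\|\bg_t\|.
\end{equation}
As $\alpha\gamma_t\le2(1+\rho m)$, the same lemma yields
\[
\|\alpha\bg_t-\gamma_t\bh_t\|^2\le\rho^2(L^2+2r^2)\|\bg_t\|^2\le2(\gamma\rho LG)^2.
\]
Write $s=\|\nabla F_S(\bw_t)\|$ and let $\E_t$ average over $i_t$. Since $\E_t\bg_t=\nabla F_S(\bw_t)$,
\[
\E_t\langle\gamma_t\bh_t,\nabla F_S(\bw_t)\rangle
\ge\alpha s^2-\sqrt2\,\gamma\rho LGs
\ge(\alpha-\gamma)s^2-\tfrac12\gamma\rho^2L^2G^2.
\]
Smoothness and \eqref{eq:lengths} give the usual descent inequality
\begin{equation}\label{eq:descent}
\Delta_{t+1}\le\Delta_t-\eta\,\E\langle\gamma_t\bh_t,\nabla F_S(\bw_t)\rangle+\tfrac12\gamma^2\eta^2LG^2,
\end{equation}
and strong convexity gives $\E s^2\ge2\mu\Delta_t$. Put $a=\max\{2\gamma,\gu\}\,\eta\mu\rho(\mu+L)$. Then $a\le2\eta\mu\rho(L+\gamma\mu)\le2\eta\mu(\alpha-\gamma)$, so
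\begin{equation}\label{eq:rec}
\Delta_{t+1}\le(1-a)\Delta_t+\tfrac12\gamma\eta LG^2(\rho^2L+\gamma\eta)\le(1-a)\Delta_t+aK.
\end{equation}
If $a\le1$, then $0\le1-a\le q$, and iterating \eqref{eq:rec} proves the claim. Appendix~\ref{app:negative} checks the remaining case $a>1$.
\end{proof}

\begin{remark}\label{rem:conv}
The original convergence proof for SSAM takes $\gamma_t$ outside an expectation, although it depends on $i_t$ in general. It also replaces $\gamma_t$ by $\gu$ in the coefficient of $\Delta_0$, where a lower bound on $\gamma_t$ would be needed. Neither step occurs above.
\end{remark}

\begin{remark}
To arrive at $K$, the original argument must iterate a recursion with coefficient $1-2\gu\eta\mu\rho(\mu+L)$, which presupposes that this number is nonnegative. (The factor $2$ is omitted in the printed SSAM recursion.) In that range $a\le1$, so Appendix~\ref{app:negative} has no counterpart in the original proof.

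For SSAM, our $q$ is exactly the printed one. For SAM, the printed bound lacks the truncation at zero and is false without it. For example, $f(w)=w^2/2$, $w_0=1$, $\rho=3$ and $\eta=1/4$ satisfy the assumptions with $G=4$, but $(-2)^T\Delta_0+K<0$ for large odd $T$.
\end{remark}

Adding the two errors gives the main theorem of \citet{tan}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss}--\ref{as:common}, SAM and SSAM satisfy, for every $T$,
\[
\eexc\le\frac{2G^2(\mu+L)}{n\mu L(1+\mu\rho)}
\left\{1-\Bigl[1-(1+\mu\rho)\frac{\gu\eta\mu L}{\mu+L}\Bigr]^T\right\}
+q^T\Delta_0+\frac{LG^2(\rho^2L+\gu\eta)}{4\mu\rho(\mu+L)},
\]
with $q$ as in Theorem~\ref{thm:conv}. As $T\to\infty$, the right-hand side tends to \eqref{eq:limit}.
\end{theorem}

\begin{proof}
Combine $\eexc\le\egen+\eopt$ with Theorems~\ref{thm:stab} and~\ref{thm:conv}. For the limit, note that $0<\gu\eta c\le1$. Moreover, \eqref{eq:step} gives $\gu\eta m\le1/(1+\rho\mu)$, whence
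\begin{equation}\label{eq:q}
-1<\min\Bigl\{0,\frac{1-\rho\mu}{1+\rho\mu}\Bigr\}\le q<1.
\end{equation}
Both $T$-th powers therefore tend to zero.
\end{proof}

\section{Conclusion}

The ascent step acts in the same way on differences of iterates and on gradients, so one estimate of lengths and angles yields both the stability and the convergence bounds of Tan et al. For SSAM, their stability theorem and our proof of it both require coupled runs to share their factors. Without that hypothesis, Appendix~\ref{app:free} gives \eqref{eq:limit} with its second term multiplied by five. We do not know whether this factor can be removed.

\appendix

\section{The Case of a Negative Coefficient}\label{app:negative}

We complete the proof of Theorem~\ref{thm:conv} for $a>1$. Dividing $f$ by $\mu$ and multiplying $\eta$ and $\rho$ by $\mu$ preserves the iterates, $a$ and $q$, and divides $\Delta_t$ and $K$ by $\mu$. We may thus take $\mu=1$. With $\tau=\gamma\eta$,
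\begin{equation}\label{eq:K}
\frac{8K}{G^2}\ge\frac{\rho L^2}{m}+\frac{\tau L}{\rho m}.
\end{equation}

\paragraph{The case $\rho\ge1$.}
By Lemma~\ref{lem:cos}, all gradients at the iterates have norm at most $G/(1+\rho)\le G/2$, so strong convexity gives $\Delta_t\le G^2/8$ for all $t$. Also $K\ge\rho G^2/8$ by \eqref{eq:K}, and $q^T\ge1-\rho$ by \eqref{eq:q}. Hence $q^T\Delta_0+K\ge G^2/8\ge\Delta_T$.

\paragraph{The case $\rho<1$.}
Now $q\ge0$, so it suffices to show that $\Delta_{t+1}\le K$ for all $t\ge0$. If $\Delta_t\ge K$, this follows from \eqref{eq:rec} and $a>1$. Suppose that $\Delta_t\le K$.

Let $\alpha'=1+\rho m$ for SAM and $\alpha'=1$ for SSAM, so that $\alpha'\ge\gamma(1+\rho)$. By \eqref{eq:pair} and Lemma~\ref{lem:cos} respectively, $\|\alpha'\bg_t-\gamma_t\bh_t\|\le\rho r\|\bg_t\|\le\gamma\rho rG$. Therefore
\[
\E_t\langle\gamma_t\bh_t,\nabla F_S(\bw_t)\rangle
\ge\gamma\bigl[(1+\rho)s^2-\rho rGs\bigr]
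\ge\gamma(1+\rho)\Bigl[\frac{s^2}{2}-\frac{\rho r^2G^2}{8}\Bigr],
\]
using $\rho\le(1+\rho)\sqrt\rho/2$ and Young's inequality. Put $\beta=\tau(1+\rho)$, which is at most $1$ by \eqref{eq:step}. Then \eqref{eq:descent} gives
\[
\Delta_{t+1}\le(1-\beta)\Delta_t+\beta K_0,\qquad
K_0=\frac{G^2}{8}\Bigl(\rho r^2+\frac{4\tau L}{1+\rho}\Bigr),
\]
and it remains to check that $K_0\le K$.

Since $\rho<1$, we have $2\gamma\ge\gu$, and \eqref{eq:step} gives $1<a=4\tau\rho m<4/L^2$. Thus $L<2$ and $r<1/2$. Substituting $L=1+2r$ and $m=1+r$ shows that $L^2-m(m^2+r^2)=r-2r^3\ge0$. Condition \eqref{eq:step} also gives $1+\rho\ge\tau m(1+\rho)(1+\rho L^2)\ge4\tau m\rho L$. Using these two facts in \eqref{eq:K}, we obtain
\[
\frac{8K}{G^2}-\rho r^2\ge\rho m^2+\frac{\tau L}{\rho m}
\ge\frac{\tau L}{1+\rho}\Bigl(4\rho^2m^3+\frac1{2\rho m}+\frac1{2\rho m}+\frac1m\Bigr)
\ge\frac{4\tau L}{1+\rho},
\]
because the four terms in parentheses have product $1$. \qed

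\section{SSAM Without Common Factors}\label{app:free}

The following complement is not used in the proof of Theorem~\ref{thm:main}. It treats SSAM as perturbed SGD, at the cost of an additive term that grows with $\rho$. Terms of this kind also appear in the bounds of \citet{svk} and \citet{sl} for normalized SAM.

\begin{proposition}
Under Assumptions~\ref{as:loss} and~\ref{as:step} alone, SSAM satisfies
\[
\eexc\le\frac{2G^2}{nc}+q^T\Delta_0+5K.
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:conv}, it suffices to show that $\egen\le2G^2/(nc)+4K$. If every gradient vanishes at $\bw_0$, then $\egen=0$. Otherwise Lemma~\ref{lem:cos} gives $\gu\ge1/(1+\rho L)$, so $\eta m\le1$ by \eqref{eq:step}. By \eqref{eq:center}, an SGD step is then $(1-\eta\mu)$-Lipschitz.

Lemma~\ref{lem:cos} also bounds all gradients at the iterates by $H=G/(1+\rho\mu)$, and gives $\|\bg_t-\gamma_t\bh_t\|\le\rho rH$. Coupled runs, each with its own factors, therefore satisfy
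\[
\delta_{t+1}\le(1-\eta\mu)\delta_t+2\eta H\Bigl(\frac1n+\rho r\Bigr).
\]
Since $c\le\mu(1+\rho\mu)$ and $2r\le L^2/(\mu+L)$, it follows that
\[
G\delta_T\le\frac{2G^2}{\mu(1+\rho\mu)}\Bigl(\frac1n+\rho r\Bigr)\le\frac{2G^2}{nc}+4K.
\]
This bounds the uniform stability, and hence $\egen$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andriushchenko and Flammarion(2022)]{af}
M.~Andriushchenko and N.~Flammarion. Towards understanding sharpness-aware minimization. In \emph{ICML}, 2022. arXiv:2206.06232.

\bibitem[Bousquet and Elisseeff(2002)]{be}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Dragomir(2006)]{dragomir}
S.~S. Dragomir. Further reverses of the Schwarz inequality in inner product spaces. \emph{East Asian Mathematical Journal}, 22(1):1--15, 2006.

\bibitem[Foret et~al.(2021)]{foret}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In \emph{ICLR}, 2021.

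\bibitem[Fu et~al.(2026)]{fu}
Y.~Fu, C.~Zhang, J.~Liu, Y.~Jin, H.~Ye, and Y.~Yang. Leveraging extragradient for effective sharpness-aware minimization in deep learning. arXiv:2607.06151, 2026.

\bibitem[Hardt et~al.(2016)]{hrs}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Khanh et~al.(2024)]{khanh}
P.~D. Khanh, H.-C. Luong, B.~S. Mordukhovich, and D.~B. Tran. Fundamental convergence analysis of sharpness-aware minimization. arXiv:2401.08060, 2024.

\bibitem[Oikonomou and Loizou(2025)]{ol}
D.~Oikonomou and N.~Loizou. Sharpness-aware minimization: General analysis and improved rates. arXiv:2503.02225, 2025.

\bibitem[Ryu et~al.(2019)]{rhy}
E.~K. Ryu, R.~Hannah, and W.~Yin. Scaled relative graph: Nonexpansive operators via 2D Euclidean geometry. arXiv:1902.09788, 2019.

\bibitem[Schliserman et~al.(2025)]{svk}
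M.~Schliserman, S.~Vansover-Hager, and T.~Koren. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548, 2025.

\bibitem[Shisha and Mond(1967)]{sm}
O.~Shisha and B.~Mond. Bounds on differences of means. In \emph{Inequalities}, pages 293--308. Academic Press, 1967.

\bibitem[Sun and Lin(2026)]{sl}
T.~Sun and J.~Lin. Generalization of sharpness-aware minimization with interpolating neural networks. arXiv:2611.35400, 2026.

\bibitem[Tan et~al.(2025)]{tan}
C.~Tan, J.~Zhang, J.~Liu, Y.~Wang, and Y.~Hao. Stabilizing sharpness-aware minimization through a simple renormalization strategy. \emph{Journal of Machine Learning Research}, 26(68):1--35, 2025. Our references to its statements and proofs are to the arXiv version, arXiv:2401.07250.

\end{thebibliography}

\end{document}
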